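\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pj}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{A Sharp Threshold for Non-Gaussian Component Analysis\\ with Dependent Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
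\maketitle

\begin{abstract}
In non-Gaussian component analysis (NGCA) one observes an isotropic random vector $X\in\R^n$. Its projection $Z$ on a hidden $m$-dimensional subspace $\Gamma$ is standard Gaussian, and all its marginals in $\Gamma^\perp$ are non-Gaussian. Goyal and Shetty recover $\Gamma$ in polynomial time by gradient descent on relative entropy, assuming that $Z$ is independent of the rest of $X$. We determine how far this assumption can be relaxed.

Suppose that the mutual information between $Z$ and each marginal in $\Gamma^\perp$ is at most $\kappa m$ times the relative entropy of that marginal. Independence is the case $\kappa=0$. We show that finding a direction correlated with $\Gamma$ has a computational threshold at exactly $\kappa=1/2$, for every fixed $m$. Above it, the problem is as hard as planted clique, even when polynomially many samples determine $\Gamma$. Below it, local search on the Wasserstein distance to the Gaussian succeeds in polynomial time. We also show that, for every $\kappa>0$, recovering $\Gamma$ to arbitrary accuracy is NP-hard under randomized reductions, and descent on the entropy itself can fail.
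\end{abstract}

\section{Introduction}

\subsection{Motivation}
A common first step in data analysis is to discard the directions that contain only noise. Non-Gaussian component analysis \cite{BKSSM06} formalizes this step when variances cannot tell signal from noise. We are given samples of an isotropic vector $X=(Z,\tilde X)\in\Gamma\oplus\Gamma^\perp$. The noise $Z$ is standard Gaussian, the signal $\tilde X$ is not, and the two are independent. The goal is to find $\Gamma$.

Goyal and Shetty \cite{GS19} gave a polynomial time algorithm for subgaussian signals in which every marginal differs from the Gaussian in one of its first $O(1)$ moments. Most methods look for the signal, but theirs looks for the noise. The Gaussian has the largest entropy among laws of unit variance, so the unit vectors of $\Gamma$ are the maximizers of the entropy of $\ip uX$. They reach a maximizer by local search.

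The description of $\Gamma$ as the set of maximum entropy directions makes sense without independence. Independence is what makes the search succeed: it implies that tilting $u$ towards $\Gamma$ adds Gaussian noise to $\ip uX$ and so raises the entropy. It is also a strong assumption, which fails as soon as the noise level varies with the signal. We therefore ask how much dependence between noise and signal an efficient algorithm can tolerate.

The argument of \cite{GS19} suggests how to measure this, since it only ever compares $Z$ with a single marginal $\ip wX$, $w\in\Gamma^\perp$. Let $S(w)$ be the relative entropy of this marginal with respect to the standard Gaussian, and let $m=\dim\Gamma$. We replace independence by the condition
\begin{equation}\label{eq:model}
I\big(Z;\ip wX\big)\le\kappa\, m\,S(w)\qquad\text{for all unit }w\in\Gamma^\perp ,
\end{equation}
where $I$ is mutual information. At $\kappa=0$ the characteristic function of $(Z,\tilde X)$ factors, and we are back in the usual model.

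\subsection{Related Work}
Finite sample guarantees for NGCA before \cite{GS19} are due to Vempala and Xiao \cite{VX11} and to Tan and Vershynin \cite{TV18}. Both assume independence.

Lower bounds for NGCA are known for statistical queries \cite{DKS17,DKRS23}, for sum-of-squares \cite{DKPP24}, for polynomial threshold tests (see \cite{W26}), and under lattice assumptions \cite{BRST21}. They keep independence and hide a non-Gaussian direction whose law imitates many Gaussian moments. Such constructions cannot give superpolynomial hardness under the moment and tail hypotheses of \cite{GS19}. Our instances satisfy those hypotheses with a gap in the fourth moment, and what they hide is a Gaussian direction. Tang, Han and Zhang \cite{THZ26} give low-degree lower bounds for detecting a large cumulant tensor, which is again a search for non-Gaussianity. We know of no earlier computational threshold for the dependence between signal and noise.

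\paragraph{Wasserstein contrasts.} The Wasserstein distance to the Gaussian has been used as a contrast function for projection pursuit \cite{MMG23} and for independent component analysis \cite{LAH26,JBB26}. These works maximize the distance, in models with independent components. We minimize it, and prove a guarantee for approximate local minima that needs no independence.

\paragraph{Borrowed tools.} The parity tensor of a graph, and the idea of locating a clique by sorting the coordinates of a correlated vector, are due to Frieze and Kannan \cite{FK08}; see also \cite{BV09}. The second derivative of a tail expectation, used in Lemma~\ref{lem:second}, is known in risk theory \cite{BLS04}. Writing entropy in terms of a monotone transport map is the step behind Talagrand's inequality \cite{Tal96}. Lemma~\ref{lem:cont} is a variant of an estimate of Polyanskiy and Wu \cite{PW16}. Appendix~\ref{app:fisher} follows an argument of Jiang and Zhang \cite{JZ09}, whose bound has since been sharpened \cite{CW26}.

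\subsection{Our Contribution}
Our main result, Theorem~\ref{thm:main}, locates the threshold in \eqref{eq:model} at $\kappa=1/2$. As in the algorithm of \cite{GS19}, the data are subgaussian and have been smoothed with a constant amount of Gaussian noise. Condition \eqref{eq:model} refers to the smoothed vector. Let $\Delta$ be a lower bound for $S$ on $\Gamma^\perp$.

For every $\kappa>1/2$ and every fixed $m$, no algorithm with running time $\mathrm{poly}(n,1/\Delta)$ finds a unit vector whose projection on $\Gamma$ has length $n^{-1/5}$, unless the planted clique conjecture is false. In the hard instances $Z$ is exactly Gaussian, there are no Gaussian directions outside $\Gamma$, and $\Gamma$ can be recovered from polynomially many samples by exhaustive search.

For every $\kappa<1/2$, a $\mathrm{poly}(n,1/\Delta)$ time algorithm finds a unit vector whose projection on $\Gamma$ has length $\Omega\big(1/\sqrt{m\log^3(1/\Delta)}\big)$. The logarithm disappears if the Fisher information of each marginal is comparable to its relative entropy, as it is in the hard instances. On that class the attainable correlation falls from a constant to below $n^{-1/5}$ as $\kappa$ crosses $1/2$.

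This positive result differs from that of \cite{GS19} in two ways: it gives correlation rather than arbitrary accuracy, and it uses a different contrast function. Both changes are forced as soon as $\kappa>0$. Recovery to arbitrary accuracy becomes NP-hard (Theorem~\ref{thm:floor}), and entropy descent from a random start can stay at correlation $\tilde O(n^{-1/2})$ (Theorem~\ref{thm:trap}). We do not determine the best attainable correlation as a function of $\kappa\in(0,1/2)$.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:sketch} outlines the proofs. Sections~\ref{sec:curv} and~\ref{sec:ascent} analyze the algorithm. Sections~\ref{sec:real} and~\ref{sec:clique} build the hard instances. The main theorems are stated and proved in Section~\ref{sec:together}. Two technical estimates are left to the appendices.

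\section{Preliminaries}\label{sec:prelim}
Logarithms are natural. We write $G$ for a standard Gaussian vector, $g$ for its density, $\Phi$ for the one-dimensional Gaussian distribution function, $h$ for differential entropy, and $h_0=\frac12\log(2\pi e)$. The orthogonal projection on a subspace $V$ is $\Pj_V$, and $X_x=\ip xX$.

\begin{defi}
Let $n\ge2$ and $0<t<1$. A random vector $X\in\R^n$ is \emph{$(K,t)$-regular} if $X=\sqrt{1-t^2}\,X'+tG$, where $X'$ is independent of $G$, has mean $0$ and covariance $I$, and satisfies $\Pr[|\ip u{X'}|\ge s]\le2e^{-s^2/K^2}$ for all unit $u$ and all $s>0$.
\end{defi}

Throughout, $X$ is regular and $K,t$ are constants. The letters $c,C$ denote positive constants that may depend on them.

Let $S(V)$ be the relative entropy of $\Pj_VX$ with respect to the standard Gaussian on $V$. By isotropy, $S(V)=h_0\dim V-h(\Pj_VX)$. This quantity is nonnegative and increases with $V$. For a unit vector $u$ put $S(u)=S(\R u)$, and note that $S(u)\le\log(1/t)$. If $X_u$ has density $f$, its relative Fisher information is $J(u)=\int(f'(y)/f(y)+y)^2f(y)\,dy$.

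\begin{defi}[NGCA with dependent noise]
Let $1\le m<n$, $\kappa\ge0$ and $0<\Delta\le1/2$. A regular vector $X$ is an \emph{$(m,\kappa,\Delta)$-instance} with Gaussian subspace $\Gamma$ if $\dim\Gamma=m$, the vector $Z=\Pj_\Gamma X$ is standard Gaussian on $\Gamma$, condition \eqref{eq:model} holds, and $S(w)\ge\Delta$ for all unit $w\in\Gamma^\perp$. We set
\[
\Lambda=\sup_{\norm u=1}\frac{J(u)}{\max\{S(u),\Delta\}} .
\]
\end{defi}

Since $S(\Gamma)=0$, we have $I(Z;X_w)=S(\Gamma+\R w)-S(w)$. So \eqref{eq:model} says that
\begin{equation}\label{eq:model2}
S(\Gamma+\R w)\le(1+\kappa m)\,S(w).
\end{equation}
The following bound is proved in Appendix~\ref{app:fisher}.

\begin{lem}\label{lem:fisher}
Every regular $X$ has $\Lambda\le C\log^3(1/\Delta)$.
\end{lem}

Our lower bounds hold on a restricted class of instances.

\begin{defi}
A family of $(m,\kappa,\Delta)$-instances is \emph{tame} if they are $(\sqrt2,1/\sqrt2)$-regular and, for some constant $C$, they have $\Delta\ge n^{-C}$, $\Lambda\le C$, and
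\begin{equation}\label{eq:ident}
\E X_u^4-3\ge n^{-C}\norm{\Pj_{\Gamma^\perp}u}^4\qquad\text{for all unit }u .
\end{equation}
\end{defi}

Tame instances meet all the hypotheses of \cite{GS19} except independence, with parameters for which that algorithm runs in polynomial time. By \eqref{eq:ident}, the empirical fourth moments of $\mathrm{poly}(n,1/\epsilon)$ samples determine $\Gamma$ to accuracy $\epsilon$.

\begin{conj}[Planted clique]\label{conj}
Let $k=\lceil N^{0.45}\rceil$. No randomized polynomial time algorithm distinguishes, with error probability $o(1)$, the random graph $G(N,1/2)$ from $G(N,1/2)$ with a clique added on $k$ random vertices.
\end{conj}

This is a special case of the usual conjecture, which allows any exponent below $1/2$. We use exact real arithmetic. Our reductions only need rejection sampling from a Gaussian, which can be carried out to polynomially many bits with negligible error in total variation.

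\section{The Algorithm}\label{sec:alg}
For $x\in\R^n$ define
\[
\rho(x)=\max\big\{\E[X_x\,\xi]:\ \xi\sim\mathcal N(0,1)\text{ coupled with }X\big\}.
\]
Then $0\le\rho(x)\le\norm x$, and $\rho$ is $1$-Lipschitz. For unit $u$, the squared Wasserstein distance $W_2^2$ from $X_u$ to the standard Gaussian is $2-2\rho(u)$. If $x\ne0$ and $F_x$ is the distribution function of $X_x$, the maximum is attained at $\xi=\psi_x(X_x)$, where $\psi_x=\Phi^{-1}\circ F_x$. Thus $\rho(x)=\int_0^1F_x^{-1}\Phi^{-1}$, which can be estimated by sorting a projected sample.

The algorithm climbs the smoothed function $R(x)=\E\rho(x+\sigma G)$ along directions of large curvature. Given $\epsilon\in(0,1)$, we set $\sigma=\epsilon/(C_0\sqrt n)$ for a large constant $C_0$, and $\eta=\epsilon\sigma^2/4$.

\begin{algorithm}[H]
\caption{Wasserstein Local Search}\label{alg}
\begin{algorithmic}[1]
\Require Samples of $X$, error parameter $\epsilon$.
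\State Let $u$ be any unit vector.
\For{at most $\lceil 12/(\epsilon\eta^2)\rceil+1$ rounds}
\State Compute a symmetric matrix $\hat H$ within $\epsilon/4$ of $\nabla^2R(u)$ in operator norm.
\State Let $e$ maximize $e^T\hat He$ over unit vectors orthogonal to $u$.
\If{$e^T\hat He\le1+\epsilon$} \Return $u$. \EndIf
\State Estimate $R$ at the two points $(u\pm\eta e)/\sqrt{1+\eta^2}$ to within $\epsilon\eta^2/16$.
\State Replace $u$ by the point with the larger estimate.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Proof Sketch}\label{sec:sketch}
The constant $1/2$ comes out of two separate calculations. On the algorithmic side, the curvature of $\rho$ is controlled by entropies.

\begin{theorem}[informal statement of Lemmas~\ref{lem:second} and~\ref{lem:key}]
If $u,e$ are orthonormal and span the plane $W$, the second derivative of $\rho$ at $u$ along $e$ is at least $\exp(3S(u)-2S(W))$.
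\end{theorem}

At a local maximum on the sphere, this second derivative is at most $\rho(u)\le1$. So $u$ carries at most two thirds of the relative entropy of any plane through it. When $m=1$ and $\kappa<1/2$, every $w\in\Gamma^\perp$ carries more than two thirds of $S(\Gamma+\R w)$, by \eqref{eq:model2}. Hence no local maximum lies in $\Gamma^\perp$. A bound on how fast $S$ can change then keeps local maxima away from $\Gamma^\perp$.

For the lower bound we perturb the Gaussian moment generating function by a small multiple of a polynomial $p$. The relative entropy of a subspace is then proportional to a weighted sum of the squared coefficients of $p$ on that subspace. Take $m=1$, let $z$ be the coordinate of $u$ along $\Gamma$, and let $y^2=\norm u^2-z^2$. The model case of independence is $p=y^r$, with $r$ even. On the sphere this equals $1-\frac r2z^2+O(z^4)$, and the quadratic term gives $\Gamma$ away. We cancel that term by passing to
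\[
y^r+\tfrac r2\,z^2y^{r-2}.
\]
The new term creates mutual information equal to $\frac r{2(r-1)}$ times the relative entropy of a marginal in $\Gamma^\perp$. This ratio tends to $1/2$.

It remains to write down such a polynomial without knowing $\Gamma$. We let $\Gamma$ be spanned by the indicator of a planted clique. The parity tensor of the graph gives uniform approximations to $z^4$ and $z^6$, and hence to every even power of $z$ except $z^2$. That is the one power we no longer need.

\begin{theorem}[informal statement of Theorem~\ref{thm:hard}]
For $\kappa>1/2$, one can use a graph with a planted clique to sample from a tame instance whose Gaussian subspace encodes the clique.
\end{theorem}

\section{Controlling the Curvature by Entropy}\label{sec:curv}
For linearly independent $x,e\in\R^n$ define
\[
H(x,e)=\E\big[\psi_x'(X_x)\,\Var(X_e\mid X_x)\big]\in[0,\infty].
\]
We first show that this is the second derivative of $\rho$, in integrated form.

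\begin{lem}\label{lem:second}
For linearly independent $x,e$ and $b>0$,
\[
\rho(x+be)+\rho(x-be)-2\rho(x)=\int_{-b}^b(b-|s|)\,H(x+se,e)\,ds .
\]
\end{lem}
\begin{proof}
Let $Y_s=X_x+sX_e$. It has a smooth positive density $f_s$. Put $\psi=\psi_{x+se}$, and for $z\in\R$ let
\[
L_z(s)=\E\big[Y_s1\{\psi(Y_s)>z\}\big].
\]
Since $\psi=\int(1\{\psi>z\}-1\{0>z\})\,dz$ and $\E Y_s=0$, we have $\rho(x+se)=\int L_z(s)\,dz$.

Also $L_z(s)=\min_y\Psi(y,s)$, where $\Psi(y,s)=(1-\Phi(z))y+\E(Y_s-y)_+$, and the minimum is attained at $y=\psi^{-1}(z)$. The Gaussian part of $X$ makes $\Psi$ smooth, with
\[
\Psi_{yy}=f_s(y),\qquad\Psi_{ys}=-f_s(y)\E[X_e\mid Y_s=y],\qquad\Psi_{ss}=f_s(y)\E[X_e^2\mid Y_s=y].
\]
By the implicit function theorem, $L_z$ is smooth and
\[
L_z''(s)=\Psi_{ss}-\Psi_{ys}^2/\Psi_{yy}=f_s(y)\Var(X_e\mid Y_s=y)\qquad\text{at }y=\psi^{-1}(z).
\]
The substitution $z=\psi(y)$ gives $\int L_z''(s)\,dz=H(x+se,e)$. Now integrate the identity $L_z(b)+L_z(-b)-2L_z(0)=\int_{-b}^b(b-|s|)L_z''(s)\,ds$ over $z$ and apply Tonelli's theorem.
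\end{proof}

\begin{lem}\label{lem:key}
We have $\log H(x,e)\ge2h(X_x,X_e)-3h(X_x)-h_0$. If $x,e$ are orthonormal and span $W$, the right side equals $3S(x)-2S(W)$.
\end{lem}
\begin{proof}
By Jensen's inequality,
\[
\log H(x,e)\ge\E\log\psi_x'(X_x)+\E\log\Var(X_e\mid X_x).
\]
If $f$ is the density of $X_x$, then $\psi_x'=f/g(\psi_x)$, so the first term equals $h_0-h(X_x)$. A law of variance $v$ has entropy at most $h_0+\frac12\log v$. So the second term is at least $2h(X_e\mid X_x)-2h_0$. Add the two and use the chain rule for entropy.
\end{proof}

To pass from $\rho$ to $R$, we need these entropies to depend continuously on $x$.

\begin{lem}\label{lem:cont}
Let $d\le2$, and let $U,U'$ be $d\times n$ matrices whose $d$ singular values are at least $1/2$. Let $f$ be the density of $UX$ and let $\ell=-(\nabla\log f)(UX)$. Then $\E\norm\ell^2\le8/t^2$ and
\[
h(U'X)-h(UX)\le\E\ip\ell{(U'-U)X}+\frac2{t^2}\norm{U'-U}_F^2 .
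\]
In particular, $|h(U'X)-h(UX)|\le C\norm{U'-U}_F$ whenever $\norm{U'-U}_F\le1$.
\end{lem}
\begin{proof}
In law, $UX$ is the sum of a random vector and an independent vector $\frac t2G$ in $\R^d$. So $\ell=\frac2t\E[G\mid UX]$, which gives the first bound. Moreover $\log f(y)+2\norm y^2/t^2$ is the logarithm of a Laplace transform, and hence convex. Therefore
\[
-\log f(U'X)\le-\log f(UX)+\ip\ell{(U'-U)X}+\frac2{t^2}\norm{(U'-U)X}^2 .
\]
Take expectations, and use isotropy and $h(U'X)\le-\E\log f(U'X)$. The last claim follows from the Cauchy--Schwarz inequality and symmetry in $U,U'$.
\end{proof}

\begin{theorem}\label{thm:curv}
If $u,e$ are orthonormal and span $W$, then
\[
e^T\nabla^2R(u)\,e\ge1+3S(u)-2S(W)-C\sigma\sqrt n .
\]
\end{theorem}
\begin{proof}
We claim that every $x\notin\R e$ satisfies
\[
H(x,e)\ge1+3S(u)-2S(W)-C\norm{x-u}.
\]
For $\norm{x-u}\le1/2$, this follows from Lemmas~\ref{lem:key} and~\ref{lem:cont} and $H\ge1+\log H$. For other $x$ the right side is negative once $C$ is large, because $S(u)\le\log(1/t)$. Insert this bound in Lemma~\ref{lem:second} with $x=u+\sigma G$. Then take expectations, divide by $b^2$, and let $b\to0$.
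\end{proof}

We also need to know that entropy changes slowly where it is small.

\begin{lem}\label{lem:speed}
Let $x(\phi)$ move at unit speed along the unit circle of a plane $W$. Then $S(x(\phi))$ is Lipschitz in $\phi$, and almost everywhere its derivative is at least $-\sqrt{2J(x(\phi))\,S(W)}$.
\end{lem}
\begin{proof}
Write $x=x(\phi)$ and $e=x'(\phi)$. By Lemma~\ref{lem:cont}, the function is Lipschitz and its derivative is at least $-\E[\ell X_e]$, where $\ell$ is a function of $X_x$ with $\E(\ell-X_x)^2=J(x)$. Let $\mu=\E[X_e\mid X_x]$. Since $\E X_xX_e=0$,
\[
\E[\ell X_e]=\E[(\ell-X_x)\mu]\le\sqrt{J(x)\E\mu^2}.
\]
A law with mean $\mu$ has relative entropy at least $\mu^2/2$. Applying this to the conditional law of $X_e$ gives $\E\mu^2\le2(S(W)-S(x))\le2S(W)$.
\end{proof}

\section{Analysis of the Local Search}\label{sec:ascent}
The guarantee below holds for every regular vector, whether or not it has a Gaussian direction.

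\begin{theorem}\label{thm:local}
Algorithm~\ref{alg} can be implemented with $\mathrm{poly}(n,1/\epsilon)$ samples and time. With probability at least $0.99$, it returns a unit vector $u$ such that
\[
S(u)\le\frac2{1+\dim V}\,S(V)+2\epsilon\qquad\text{for every subspace }V\ni u .
\]
\end{theorem}
\begin{proof}
Suppose first that all estimates are as accurate as required.

\emph{Termination.} The function $R$ is $1$-Lipschitz and takes values in $[0,2]$ on the sphere. For unit $e$,
\[
|\partial_e^3R(x)|=\sigma^{-2}\big|\E\big[\partial_e\rho(x+\sigma G)\,(\ip eG^2-1)\big]\big|\le2/\sigma^2 .
\]
In a round that does not return, $e^T\nabla^2R(u)e\ge1+3\epsilon/4$. By Taylor's theorem, the average of the two values $R(u\pm\eta e)$ is at least
\[
R(u)+\frac{\eta^2}2\Big(1+\frac{3\epsilon}4\Big)-\frac{\eta^3}{3\sigma^2}=R(u)+\frac{\eta^2}2+\frac7{24}\epsilon\eta^2 .
\]
Normalizing moves each point by at most $\eta^2/2$. Choosing between the points by their estimates loses at most $\epsilon\eta^2/8$. So $R(u)$ grows by at least $\epsilon\eta^2/6$, and the algorithm returns within the allotted rounds.

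\emph{The output.} At the returned point, $e^T\nabla^2R(u)e\le1+5\epsilon/4$ for all unit $e\perp u$. For $C_0$ large, Theorem~\ref{thm:curv} gives $3S(u)-2S(W)\le2\epsilon$ for every plane $W\ni u$. That is, $S(W)-S(u)\ge\frac12S(u)-\epsilon$. Let $u,e_1,\dots,e_d$ be an orthonormal basis of $V$, and let $W_i$ be the span of $u$ and $e_i$. Conditional entropy is subadditive, so
\[
S(V)-S(u)=d\,h_0-h(X_{e_1},\dots,X_{e_d}\mid X_u)\ge\sum_{i=1}^d\big(S(W_i)-S(u)\big)\ge\frac d2S(u)-d\epsilon .
\]
Rearranging gives the stated inequality.

\emph{Estimation.} Define $\hat\rho(x)$ by replacing $F_x$ in $\int_0^1F_x^{-1}\Phi^{-1}$ with the empirical distribution function of $M$ fresh samples. By Cauchy--Schwarz, $|\hat\rho(x)-\rho(x)|$ is at most the $W_2$ distance between the empirical and true laws. For a real random variable $Y$, the expected square of this distance is at most $C(\E Y^6)^{1/3}M^{-1/2}$ \cite[Theorem 1]{FG15}. Hence $\E(\hat\rho(x)-\rho(x))^2\le C\norm x^2M^{-1/2}$. Now use
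\[
R(u)=\E\rho(u+\sigma G),\qquad\nabla^2R(u)=\sigma^{-2}\E\big[\rho(u+\sigma G)(GG^T-I)\big].
\]
Averaging over $M$ draws of $G$, with $\hat\rho$ in place of $\rho$, estimates both with expected error at most $\mathrm{poly}(n,1/\sigma)M^{-1/4}$. By Markov's inequality and a union bound over the rounds, $M=\mathrm{poly}(n,1/\epsilon)$ suffices.
\end{proof}

\section{From Polynomials to Distributions}\label{sec:real}
We turn to the lower bounds. From here on, constants in the constructions may also depend on the fixed parameters $m$, $\kappa$ and $r$.

For a polynomial $p$ on $\R^n$ and a subspace $V$, write the restriction of $p$ to $V$ in orthonormal coordinates as $\sum_\alpha p_\alpha\xi^\alpha$, and set
\[
[p]_V^2=\sum_\alpha\alpha!\,p_\alpha^2 .
\]
We abbreviate $[p]_{\R u}$ to $[p]_u$.

\begin{lem}\label{lem:real}
Fix $r\ge4$ and $d\ge1$, and let $n$ be large. Let $p$ be a polynomial on $\R^n$ whose monomials have degrees in $[3,r]$ and whose coefficients have absolute sum at most $B$. Let $0<a\le1/(Bn^r)$. There is a $(\sqrt2,1/\sqrt2)$-regular vector $X$, which can be sampled in expected polynomial time given $p$ and $a$, with the following properties.
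\begin{enumerate}
\item If $p$ vanishes on a subspace $V$, then $\Pj_VX$ is standard Gaussian.
\item $S(V)=(1+O(1/n))\,\frac{a^2}2[p]_V^2$, uniformly over $V$ of dimension at most $d$.
\item $J(u)\le CS(u)$ for all unit $u$.
\item $\E X_u^4-3=24a\,p_4(u)$ for all unit $u$, where $p_4$ is the quartic part of $p$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $g_\nu$ be the density of $\mathcal N(0,\nu I)$, with $\nu=1-1/n$, and put
\[
f=g+a\,p(-\nabla)g_\nu .
\]
We have $|\partial^\alpha g_\nu(x)|\le C(1+\norm x)^rg_\nu(x)$ for $|\alpha|\le r$, and $g_\nu(x)/g(x)\le Ce^{-\norm x^2/(2n)}$. Therefore
\begin{equation}\label{eq:ratio}
\norm{f/g-1}_\infty\le CaBn^{r/2}=O(1/n).
\end{equation}
So $f$ is a probability density, and rejection sampling from $g$ produces $X\sim f$. Integration by parts gives
\begin{equation}\label{eq:mgf}
\E e^{\ip\xi X}=e^{\norm\xi^2/2}+a\,p(\xi)\,e^{\nu\norm\xi^2/2}.
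\end{equation}
This proves (1). Since $p$ has no terms of degree below $3$, it also proves (4) and isotropy.

Repeat the construction with $p(\sqrt2\,\xi)$ in place of $p$ and $1-2/n$ in place of $\nu$. The result is an isotropic vector $X'$ with density at most $2g$, so $\Pr[|\ip u{X'}|\ge s]\le2e^{-s^2/2}$. The moment generating function of $(X'+G)/\sqrt2$ is \eqref{eq:mgf}. Hence $X$ is regular.

By \eqref{eq:mgf}, the density of $\Pj_VX$ with respect to the Gaussian on $V$ is $1+\varphi$, where
\[
\varphi=a\sum_\alpha p_\alpha\,\frac{(-\partial)^\alpha g_\nu}{g}
\]
and the Gaussian densities now live on $V$. Averaging \eqref{eq:ratio} gives $\norm\varphi_\infty=O(1/n)$. So $S(V)=(\frac12+O(1/n))\int\varphi^2g$. At $\nu=1$, the functions $(-\partial)^\alpha g_\nu/g$ are the Hermite polynomials, which are orthogonal in $L^2(g)$ with squared norms $\alpha!$. There are boundedly many of these functions, and their Gram matrix is smooth in $\nu$ near $1$. This proves (2). For $V=\R u$, their derivatives are also bounded in $L^2(g)$. So $J(u)=\int\varphi'^2g/(1+\varphi)\le Ca^2[p]_u^2$, which gives (3).
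\end{proof}

\section{Hiding the Gaussian Subspace in a Clique}\label{sec:clique}
Consider a graph on $N$ vertices. Let $A$ be its signed adjacency matrix: $1$ on edges, $-1$ on non-edges, and $0$ on the diagonal. For a $k$-clique $Q$, let $\chi=1_Q/\sqrt k$. Define the normalized parity tensor
\[
T_{ijl}=\frac{\sqrt k}{(k-1)(k-2)}\,A_{ij}A_{jl}A_{il},
\]
so that $T(\chi,\chi,\chi)=1$ exactly. The norm of a tensor is its largest value on a triple of unit vectors. The next lemma is deduced from \cite{FK08,BV09} in Appendix~\ref{app:tensor}.

\begin{lem}\label{lem:tensor}
In the planted model of Conjecture~\ref{conj}, with probability $1-o(1)$, the planted set $Q$ is the only $k$-clique and $\norm{T-\chi^{\otimes3}}\le N^{-0.1}$.
\end{lem}

Call a graph \emph{good} if it has these two properties. To exclude stray Gaussian directions, we use the quartic form
\[
q(x)=N^{-2}\Big(\sum_ix_i^2(x_i-\bar x)^2+\sum_{\{i,j\}\text{ a non-edge}}x_i^2x_j^2\Big),\qquad\bar x=\frac1k\sum_ix_i .
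\]

\begin{lem}\label{lem:quartic}
Let $N$ be large and $k$ arbitrary, and suppose that $Q$ is the only $k$-clique. Then $q(\chi)=0$ and
\[
N^{-10}\dist(x,\R\chi)^4\le q(x)\le5\norm x^4/N .
\]
\end{lem}
\begin{proof}
Clearly $q(\chi)=0$. Let $\norm x=1$. The upper bound follows from $|\bar x|\le\sqrt N$. Write $N^2q(x)=\delta^4$. We must show that $\dist(x,\R\chi)\le N^2\delta$, so we may assume $\delta\le N^{-2}$.

Each $x_i$ is within $\delta$ of $0$ or of $\bar x$. Let $U=\{i:|x_i-\bar x|\le\delta\}$. Some coordinate has size at least $N^{-1/2}$, so $|\bar x|\ge N^{-1/2}-\delta$. Summing the coordinates gives $\big|k-|U|\big|\cdot|\bar x|\le N\delta<|\bar x|$, and thus $|U|=k$. For $i,j\in U$ we have $|x_ix_j|\ge(N^{-1/2}-2\delta)^2>\delta^2$, so $U$ contains no non-edge. Hence $U=Q$ and $\norm{x-\bar x1_Q}\le\sqrt N\delta$.
\end{proof}

Let $n=mN$. Write $u\in\R^n$ as $(u^1,\dots,u^m)$ with $u^i\in\R^N$, and let
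\[
\Gamma=\{(z_1\chi,\dots,z_m\chi):z\in\R^m\}.
\]

\begin{theorem}\label{thm:hard}
Fix $m\ge1$ and $\kappa>1/2$. There is an expected polynomial time sampler that takes any graph on $N$ vertices and outputs a random vector in $\R^n$. On good graphs with $N$ large, these vectors form a tame family of $(m,\kappa,\Delta)$-instances with Gaussian subspace $\Gamma$.
\end{theorem}
\begin{proof}
\emph{The polynomial.} Define
\[
\Pi_2(u)=\Big\lVert\sum_{i=1}^mT(u^i,u^i,\cdot)\Big\rVert^2,\qquad\Pi_3(u)=\sum_{i,j,l=1}^mT(u^i,u^j,u^l)^2 .
\]
Put $\Pi_0=1$, and $\Pi_i=\Pi_2\Pi_{i-2}$ for $i\ge4$. Each $\Pi_i$ with $i\ne1$ is a form of degree $2i$ that can be computed from the graph. Fix a large integer $b$, set $r=2b+6$, and expand
\[
(1-s)^{b-1}\big(1+(b-1)s\big)=\sum_{i=0}^bc_is^i .
\]
Here $c_1=0$. So we can define $p=p_4+p_r$ by
\[
p_4(u)=\sum_{i=1}^mq(u^i),\qquad p_r(u)=\big(\norm u^6-\Pi_3(u)\big)\sum_{i\ne1}c_i\norm u^{2(b-i)}\Pi_i(u).
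\]
For every graph, the coefficients of $p$ have absolute sum at most some $B=n^{O(1)}$. The sampler is that of Lemma~\ref{lem:real}, with $a=1/(Bn^r)$ and $d=m+1$. Assume from now on that the graph is good.

\emph{The Gaussian subspace.} Since $T(\chi,\chi,\chi)=1$, we have $\Pi_3(u)=\norm u^6$ on $\Gamma$. Also $p_4=0$ on $\Gamma$. So $p$ vanishes on $\Gamma$, and $\Pj_\Gamma X$ is standard Gaussian. Lemma~\ref{lem:quartic} gives $p_4(u)\ge N^{-10}m^{-1}\norm{\Pj_{\Gamma^\perp}u}^4$. By parts (3) and (4) of Lemma~\ref{lem:real}, $\Lambda\le C$ and \eqref{eq:ident} holds.

\emph{The dependence.} Note that $\norm{\Pj_\Gamma u}^2=\sum_i\ip\chi{u^i}^2$ and $\norm{T-\chi^{\otimes3}}=o(1)$. So, uniformly on the unit sphere,
\[
\Pi_i(u)=\norm{\Pj_\Gamma u}^{2i}+o(1),\qquad p_4(u)=o(1).
\]
Fix a unit $w\in\Gamma^\perp$ and let $V=\Gamma+\R w$, with coordinates $z$ on $\Gamma$ and $y$ along $w$. On forms of fixed degree in $m+1$ variables, all norms are equivalent. Hence, up to an error $o(1)$ in each coefficient that is uniform in $w$, the restriction of $p$ to $V$ is
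\begin{multline*}
\big((y^2+\norm z^2)^3-\norm z^6\big)\,y^{2b-2}\big(y^2+b\norm z^2\big)\\
=y^r+\frac r2\norm z^2y^{r-2}+(3b+3)\norm z^4y^{r-4}+3b\norm z^6y^{r-6}.
\end{multline*}
The first term contributes $r!$ to $[p]_V^2$. The second contributes $\frac{r^2}4\cdot2m\cdot(r-2)!$. The last two contribute at most $C_mr!/r^2$, where $C_m$ depends only on $m$. Also $[p]_w^2=r!+o(1)$. By Lemma~\ref{lem:real}(2), $S(w)\ge\Delta:=a^2$ and
\[
\frac{S(V)}{S(w)}\le1+\frac{mr}{2(r-1)}+\frac{C_m}{r^2}+o(1).
\]
For $b$ large and then $N$ large, this is less than $1+\kappa m$. This is \eqref{eq:model2}.
\end{proof}

Finally, we show that even a weak correlation with $\chi$ exposes the clique.

\begin{lem}\label{lem:detect}
Let $c>0$. Suppose that a polynomial time algorithm, given any large good graph, outputs with probability at least $1/3$ a vector $x$ with $\norm x\le1$ and $|\ip x\chi|\ge cN^{-1/5}$. Then Conjecture~\ref{conj} is false.
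\end{lem}
\begin{proof}
Let $x_{(1)}\ge\dots\ge x_{(N)}$ be the absolute values of the coordinates of $x$, and put $x_{(N+1)}=0$. Let $U_j$ be the set of the first $j$ vertices in this order. Accept if some principal submatrix $A[U_j]$ has operator norm greater than $\sqrt j\log N$. Run this test $N$ times, stopping each run at the time bound, and accept if any run does.

In $G(N,1/2)$, a fixed set $U$ of size $j$ satisfies $\Pr[\norm{A[U]}>C(\sqrt j+s)]\le4e^{-s^2}$ \cite[Corollary 4.4.8]{Ver18}. Take $s^2=2j\log N$ and sum over all $U$. With probability $1-o(1)$, no set at all passes the test.

For a good graph and a successful run, let $M=\max_j|U_j\cap Q|/\sqrt j$. Summation by parts and Cauchy--Schwarz give
\[
cN^{0.025}\le\sum_{i\in Q}|x_i|=\sum_j(x_{(j)}-x_{(j+1)})|U_j\cap Q|\le M\sum_jx_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\le M\sqrt{1+\log N}.
\]
For the maximizing $j$, we get $\norm{A[U_j]}\ge|U_j\cap Q|-1\ge(M-1)\sqrt j>\sqrt j\log N$. So the test accepts, and Lemma~\ref{lem:tensor} finishes the proof.
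\end{proof}

\section{Putting it All Together}\label{sec:together}

\begin{theorem}[Main Theorem]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] Fix $m\ge1$ and $\kappa>1/2$, and assume Conjecture~\ref{conj}. There is a tame family of $(m,\kappa,\Delta)$-instances on which no polynomial time algorithm finds, with probability at least $1/2$, a unit vector $u$ with $\norm{\Pj_\Gamma u}\ge n^{-1/5}$.
\item[(b)] Let $\kappa<1/2$, and run Algorithm~\ref{alg} on any $(m,\kappa,\Delta)$-instance with $\epsilon=(1-2\kappa)\Delta/12$. It takes time $\mathrm{poly}(n,1/\epsilon)$, and with probability at least $0.99$ its output satisfies
\[
\norm{\Pj_\Gamma u}\ge\frac{1-2\kappa}{20\sqrt{m\Lambda}}\ge\frac{c\,(1-2\kappa)}{\sqrt{m\log^3(1/\Delta)}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Run the supposed algorithm on samples from Theorem~\ref{thm:hard}. If it succeeds, one of the $m$ blocks of $u$ has $|\ip{u^i}\chi|\ge m^{-1/2}(mN)^{-1/5}$. Applying the test of Lemma~\ref{lem:detect} to every block refutes the conjecture.

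(b) Write $u=x(\theta)$, where $x(\phi)=\cos\phi\;w+\sin\phi\;v$ for unit vectors $w\in\Gamma^\perp$ and $v\in\Gamma$, and $\theta\in[0,\pi/2]$. The subspace $V=\Gamma+\R w$ contains $u$. By Theorem~\ref{thm:local} and \eqref{eq:model2},
\[
S(u)\le\frac{2(1+\kappa m)}{m+2}S(w)+2\epsilon\le\Big(1-\frac{1-2\kappa}3\Big)S(w)+\frac{1-2\kappa}6\Delta .
\]
Hence $S(w)-S(u)\ge(1-2\kappa)S(w)/6$.

Let $\phi_0$ be the last point of $[0,\theta]$ at which $S(x(\phi))\ge S(w)$. On $[\phi_0,\theta]$ we have $S(x(\phi))\le S(w)$, and so $J(x(\phi))\le\Lambda S(w)$. Also $2S(V)\le(m+2)S(w)$. By Lemma~\ref{lem:speed},
\[
S(w)-S(u)\le\theta\sqrt{(m+2)\Lambda}\;S(w).
\]
Thus $\theta\ge(1-2\kappa)/(6\sqrt{3m\Lambda})$. Now use $\norm{\Pj_\Gamma u}=\sin\theta\ge2\theta/\pi$ and Lemma~\ref{lem:fisher}.
\end{proof}

\begin{rem}
Under Conjecture~\ref{conj}, the factor $2/(1+\dim V)$ in Theorem~\ref{thm:local} is optimal among polynomial time algorithms, for each fixed $\dim V\ge2$. With a smaller factor, the proof of (b) would work for some $\kappa>1/2$ and contradict (a).
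\end{rem}

\begin{rem}
The hard instances are nearly independent even when $Z$ is compared with all of $\tilde X$. By \eqref{eq:ratio}, $I(Z;\tilde X)\le S(\R^n)\le CB^2n^r\Delta$. We may replace $a$ by any smaller inverse polynomial. So for each $\delta>0$, part (a) holds with the extra promise $I(Z;\tilde X)\le\Delta^{1-\delta}$.
\end{rem}

The next theorem shows that the accuracy guarantee of \cite{GS19} does not extend to any positive $\kappa$.

\begin{theorem}\label{thm:floor}
There is an absolute constant $c>0$ such that, for each $\kappa\in(0,1]$, some tame family of $(1,\kappa,\Delta)$-instances has the following properties. A polynomial time algorithm that finds, with probability at least $1/2$, a unit $u$ with $\norm{\Pj_{\Gamma^\perp}u}\le c\sqrt\kappa$ would refute Conjecture~\ref{conj}. One that achieves $\norm{\Pj_{\Gamma^\perp}u}\le c\sqrt{\kappa/n}$ would give $\mathsf{NP}=\mathsf{RP}$.
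\end{theorem}
\begin{proof}
Take any $k$ and any large graph with a unique $k$-clique $Q$. Let $n=N+1$ and write $u=(u_0,x)$. For a constant $\tau\in(0,1/2]$, let $\Gamma$ be spanned by $(1,\tau\chi)$. Apply Lemma~\ref{lem:real}, with $a$ inverse polynomial, to
\[
p(u)=\norm x^4\big(\norm x^2-\tau^2u_0^2\big)+q(x)+N^{-3}\big(\sqrt k\,\bar x-\tau u_0\big)^4 .
\]
This polynomial vanishes on $\Gamma$. Moreover,
\[
\norm{\Pj_{\Gamma^\perp}u}\le\norm{x-\tau u_0\chi}\le(1+\sqrt N)\dist(x,\R\chi)+|\sqrt k\,\bar x-\tau u_0| ,
\]
so Lemma~\ref{lem:quartic} gives \eqref{eq:ident}.

On the unit sphere, the quartic part of $p$ is $o(1)$ and the sextic part is within $C\tau$ of $\norm{\Pj_{\Gamma^\perp}u}^6$, with $C$ absolute. So on each plane $V=\Gamma+\R w$, the coefficients of $p$ are within $C\tau+o(1)$ of those of $y^6$. Only monomials that involve the $\Gamma$-coordinate contribute to $[p]_V^2-[p]_w^2$, which is therefore at most $C\tau^2+o(1)$. Take $\tau$ to be a small absolute multiple of $\sqrt\kappa$. Then $S(w)\ge\Delta:=a^2$ and \eqref{eq:model2} holds, so the instances are tame.

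If $\norm{\Pj_{\Gamma^\perp}u}\le\tau/4$, then $|\ip x\chi|\ge\tau/2$, and Lemma~\ref{lem:detect} applies. If $\norm{\Pj_{\Gamma^\perp}u}\le\tau/(10\sqrt n)$, the $k$ largest coordinates of $x$ in absolute value are those of $Q$. Finding a $k$-clique in a graph that has exactly one is NP-hard under randomized reductions, by \cite{VV86} and a parsimonious reduction from satisfiability to clique.
\end{proof}

Our last result is unconditional. It shows that descent on relative entropy has threshold $0$ rather than $1/2$.

\begin{theorem}\label{thm:trap}
For each $\kappa>0$ there is a tame family of $(1,\kappa,\Delta)$-instances with the following property. Start at a uniformly random unit vector. With probability $1-o(1)$, every continuous path on the sphere along which $S$ does not increase stays in the set $\norm{\Pj_\Gamma u}<2n^{-1/2}\log n$.
\end{theorem}
\begin{proof}
Write $u=(z,x)\in\R\times\R^{n-1}$ and let $\Gamma$ be the first axis. Choose an odd $r\ge5$ with $\kappa r>8$. Apply Lemma~\ref{lem:real}, with $a$ inverse polynomial, to
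\[
p(u)=\norm x^4+\sqrt{12\kappa/(r-1)!}\;z\norm x^{r-1}.
\]
For unit $w\in\Gamma^\perp$ we have $[p]_w^2=24$ and $[p]_{\Gamma+\R w}^2=24+12\kappa$. So the instances satisfy \eqref{eq:model2} and are tame. For unit $u$,
\[
[p]_u^2=24(1-z^2)^4+12\kappa r\,z^2(1-z^2)^{r-1}=24+12(\kappa r-8)z^2+O(z^4).
\]
Put $\zeta=n^{-1/2}\log n$. The relative error in Lemma~\ref{lem:real}(2) is $O(1/n)=o(\zeta^2)$. So $S$ is larger at every point with $|z|=2\zeta$ than at any point with $|z|\le\zeta$. A random start has $|z|\le\zeta$ with probability $1-o(1)$.
\end{proof}

\begin{thebibliography}{BKSSM06}\small
\bibitem[BKSSM06]{BKSSM06} G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. M\"uller. In search of non-Gaussian components of a high-dimensional distribution. \emph{JMLR} 7, 2006.
\bibitem[BLS04]{BLS04} D. Bertsimas, G. Lauprete and A. Samarov. Shortfall as a risk measure: properties, optimization and applications. \emph{J. Econom. Dynam. Control} 28, 2004.
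\bibitem[BRST21]{BRST21} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[BV09]{BV09} S. C. Brubaker and S. Vempala. Random tensors and planted cliques. \emph{RANDOM}, 2009. arXiv:0905.2381.
\bibitem[CW26]{CW26} J. Chen and Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
\bibitem[DKPP24]{DKPP24} I. Diakonikolas, S. Karmalkar, S. Pang and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. \emph{FOCS}, 2024.
\bibitem[DKRS23]{DKRS23} I. Diakonikolas, D. Kane, L. Ren and Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. \emph{NeurIPS}, 2023.
\bibitem[DKS17]{DKS17} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
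\bibitem[FG15]{FG15} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem[FK08]{FK08} A. Frieze and R. Kannan. A new approach to the planted clique problem. \emph{FSTTCS}, 2008.
\bibitem[GS19]{GS19} N. Goyal and A. Shetty. Non-Gaussian component analysis using entropy methods. \emph{STOC}, 2019.
\bibitem[JBB26]{JBB26} A. Jha, M. Besserve and S. Buchholz. Linear independent component analysis via optimal transport. arXiv:2607.14081.
\bibitem[JZ09]{JZ09} W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 2009.
\bibitem[LAH26]{LAH26} F. Laplante, C. Ambroise and P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.
\bibitem[MMG23]{MMG23} S. Mukherjee, S. S. Mukherjee and D. Ghoshdastidar. Wasserstein projection pursuit of non-Gaussian signals. arXiv:2302.12693.
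\bibitem[PW16]{PW16} Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem[Tal96]{Tal96} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem[THZ26]{THZ26} R. Tang, Y. Han and A. R. Zhang. Statistical and computational limits for cumulant tensor inference. arXiv:2603.26029.
\bibitem[TV18]{TV18} Y. S. Tan and R. Vershynin. Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. \emph{COLT}, 2018.
\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.
\bibitem[VV86]{VV86} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 1986.
\bibitem[VX11]{VX11} S. Vempala and Y. Xiao. Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329.
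\bibitem[W+26]{W26} M. Wan et al. Untruncated mollification and explicit PTF lower bounds for non-Gaussian component analysis. arXiv:2612.01527.
\end{thebibliography}

\appendix

\section{Upper Bound on the Fisher Information}\label{app:fisher}
\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
Let $f$ be the density of $X_u$. We may assume $f\ne g$. Put $\delta=\Delta^3$, $\lambda=\log(1/\delta)$ and $L=C_1\sqrt\lambda$, where $C_1$ is a large constant.

The density $\gamma$ of $\mathcal N(0,t^2)$ satisfies $|\gamma'|\le\frac L2(\gamma+\delta)$, as one sees by treating $|y|\le2t\sqrt\lambda$ and its complement separately. Both $f$ and $g$ are averages of translates of $\gamma$, so they satisfy the same bound. Hence $\omega=1/(f+g+\delta)$ satisfies $|\omega'|\le L\omega$.

Let $D=f-g$ and $b_j^2=\int(D^{(j)})^2\omega$. These numbers are positive, and
\[
b_0^2\le2\int(\sqrt f-\sqrt g)^2\le2S(u).
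\]
For $j\ge1$, integration by parts and Cauchy--Schwarz give $b_j^2\le b_{j-1}b_{j+1}+Lb_{j-1}b_j$. That is,
\[
b_{j+1}/b_j\ge b_j/b_{j-1}-L .
\]
The Fourier transform of $D$ is bounded by $2e^{-t^2\xi^2/2}$. So Plancherel's theorem gives $b_{j+1}\le\delta^{-1/2}(C_2j)^{j/2}$.

Take $j=\lceil\lambda\rceil$ and $M=e^2\sqrt{C_2j}$. If $b_1/b_0\ge jL+M$, then $b_{j+1}\ge M^jb_1$, and so $b_1\le\delta^{-1/2}e^{-2j}\le\delta$. In either case,
\[
b_1\le C\lambda^{3/2}b_0+\delta .
\]

Now split $J(u)=\int(f'/f+y)^2f=\int(D'+yD)^2/f$ into three parts.
\begin{itemize}
\item The set where $|y|>L$ or $f<\delta$ has $f$-measure at most $\delta+2L\delta$, by subgaussianity. The variable $(f'/f)(X_u)$ is a conditional expectation of a Gaussian of variance $t^{-2}$, so its fourth moment is bounded. So is that of $X_u$. By Cauchy--Schwarz, this set contributes at most $C\sqrt{L\delta}\le C\Delta$.
\item Where $|y|\le L$ and $f\ge\max\{\delta,g/2\}$, we have $1/f\le4\omega$. The contribution is at most $8b_1^2+8L^2b_0^2$.
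\item Where $|y|\le L$ and $\delta\le f<g/2$, we have $|f'/f+y|\le2L$ and $f\le4D^2\omega$. The contribution is at most $16L^2b_0^2$.
\end{itemize}
Adding these gives $J(u)\le C(\lambda^3S(u)+\Delta)$.
\end{proof}

\section{The Parity Tensor of a Planted Graph}\label{app:tensor}
We use two known bounds.

\begin{fact}[{\cite{FK08}; \cite[Theorem 9]{BV09}}]\label{fact:parity}
For $G(N,1/2)$, the tensor with entries $A_{ij}A_{jl}A_{il}$ has norm at most $C\sqrt N\log^4N$ with probability at least $1-1/N$.
\end{fact}

\begin{fact}[{subgaussian Chevet inequality, \cite[Theorem 8.7.1]{Ver18}}]\label{fact:chevet}
A matrix $E$ of independent uniform signs with at most $N$ rows and with $k$ columns satisfies $\E\norm E_{2\to4}\le C(\sqrt k+N^{1/4})$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
With probability $1-o(1)$, no clique outside $Q$ has $3\log_2N$ or more vertices, and no vertex outside $Q$ has $2k/3$ or more neighbors in $Q$. Then $Q$ is the only $k$-clique.

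Let $\mathcal T_{ijl}=A_{ij}A_{jl}A_{il}$. Split $\mathcal T-1_Q^{\otimes3}$ into eight blocks, according to which indices lie in $Q$.

A block with at most one index in $Q$ involves no planted edge. It is a block of the tensor of the graph before planting, so Fact~\ref{fact:parity} bounds its norm.

For a block with two indices in $Q$, let $E$ be the submatrix of $A$ with rows outside $Q$ and columns in $Q$. The value of the block on unit vectors $x,y,z$ is
\[
\sum_{l\notin Q}z_l\big((Ex)_l(Ey)_l-\ip xy\big)\le\norm E_{2\to4}^2+\sqrt N .
\]
By Fact~\ref{fact:chevet} and Markov's inequality, this is at most $\sqrt N\log N$ with probability $1-o(1)$.

The block with all indices in $Q$ equals $-1$ on triples with a repeated index and $0$ elsewhere. By inclusion--exclusion, its norm is at most $3\sqrt k+2$.

Thus $\norm{\mathcal T-k^{3/2}\chi^{\otimes3}}\le C\sqrt N\log^4N$. Since $T=(1+O(1/k))k^{-3/2}\mathcal T$ and $k^{3/2}\ge N^{0.675}$, the lemma follows.
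\end{proof}

\end{document}
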